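# Barrier Regularization Guarantees Universal Consistency of Policy Gradient in Bayesian Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A meta reinforcement learning (RL) agent is usually trained by running policy gradient on $N$ tasks drawn from an unknown prior. We ask whether this procedure approaches Bayes-optimal behavior as $N$ grows. We prove that it does for *every* prior, provided that the policy is regularized by a barrier and training is stopped early. The result covers REINFORCE with two-layer neural networks or kernels, many passes over the tasks, and continuous states, costs and actions. It assumes no bound on likelihood ratios, no density for the prior, no coverage condition and no realizability.

The barrier is essential. With entropy or $L_2$ regularization, policy gradient can converge to a policy with constant regret, even with exact gradients and a universal kernel. On a power scale of regularizers, the guarantee holds exactly for the unbounded ones. The generalization gap is governed by $\eta k/N$, where $\eta$ is the step size and $k$ the number of updates, although the objective is not convex.

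## 1 Introduction

Does a network trained by policy gradient on more and more tasks eventually become the best possible learner? Meta-RL methods such as RL$^2$ (Duan et al. 2016) rest on this expectation. Their target is the *Bayes-optimal policy*, which minimizes the expected cost on a new task from the prior. Their algorithm is stochastic gradient descent on a non-convex objective built from finitely many tasks.

Tamar, Soudry and Zisselman (2022) initiated the study of generalization in this setting. They showed that the exact minimizer of a regularized empirical objective generalizes. Their spaces are finite, and their tasks either have bounded likelihood ratios or form a finite set. Two of their open problems separate this theory from practice. One is to handle continuous states, costs and actions, where a single observation can identify a training task. The other is to analyze gradient training, and to obtain guarantees from its implicit regularization in the manner of Hardt, Recht and Singer (2016).

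We address both problems with one theorem. Run REINFORCE with a log-barrier bonus for $k$ updates of step size $\eta$ on $N$ tasks, with a sufficiently wide network, and suppose that
$$\eta\to0,\qquad \eta k\to\infty,\qquad \eta k/N\to0 .$$
Then, for every prior, the regret is asymptotically no larger than the bias caused by the bonus and by the resolution of the actions. Choosing these two parameters by validation drives the regret to zero. This is a counterpart of Stone's (1977) universal consistency theorem for policy gradient.

In tabular problems, policy gradient also converges globally with an entropy bonus, or with no bonus. We show that this fails with function approximation. Fitting ever finer detail at some states can push the policy toward the wrong action at others, faster than the bonus pulls it back.

Our main tool is a one-point monotonicity inequality, which plays the role that quadratic growth plays for exact minimizers. At each decision, the expected update points toward a fixed near-optimal policy, up to an error caused by later decisions. Under a barrier, this remains quantitatively true when the policy is almost deterministic. The fundamental inequality of gradient descent and a backward induction then give global convergence.

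Sections 2 and 3 cover earlier work and background. Section 4 defines the algorithm and shows that the usual regularizers fail. Sections 5 and 6 develop the two halves of the analysis, Section 7 combines them, and Section 8 discusses what remains open.

## 2 Related Work

**Generalization in Bayesian RL.** Rimon, Tamar and Adler (2022) treat continuous spaces by estimating the prior and then planning exactly. They require a known finite-dimensional parametrization of the tasks and a Hölder density. Ye et al. (2023) give bounds in terms of the complexity of the task distribution or of the class of Markov policies. Liu (2025) gives information-theoretic bounds on the generalization gap. Li et al. (2026) study the stability of gradient methods for KL-regularized learning from human feedback.

**Global convergence of policy gradient.** Tabular softmax policies are well understood (Agarwal et al. 2021; Mei et al. 2020), including REINFORCE with a log barrier (Zhang et al. 2021). We take the barrier from this literature. With function approximation, the guarantees involve approximation errors along the training path, distribution mismatch coefficients or a non-degenerate Fisher matrix (Wang et al. 2020; Yuan, Gower and Lazaric 2022), or they assume that the parameters converge (Agazzi and Lu 2021).

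The closest positive result we know is that of Ged and Veiga (2024). They also use separate parameters for each step, and obtain global convergence with entropy regularization when the optimal policy is representable. Our Theorem 1 shows that, for entropy regularization, representability cannot be weakened to universal approximation. Mei et al. (2023) give finite examples in which unregularized log-linear policy gradient fails. We know of no earlier guarantee that vanilla policy gradient with function approximation approaches the optimal value in every environment, even for a single task.

**Consistency and proof techniques.** Early stopping is known to give consistency for convex supervised losses (Zhang and Yu 2005; Ji, Li and Telgarsky 2021). In RL with finitely many actions, consistent procedures can be built from nonparametric regression and dynamic programming, as in Ormoneit and Sen (2002). Our subject is policy gradient itself.

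We use the regret inequality of Zinkevich (2003). Combining it with monotonicity is familiar from learning a single neuron (Kakade et al. 2011; Frei, Cao and Gu 2020). Our generalization step follows the Gaussian perturbation argument of Langford and Shawe-Taylor (2002). Our networks operate in the near-linear regime of Jacot, Gabriel and Hongler (2018).

## 3 Background

### 3.1 MDPs and Bayesian RL

The state space $S$ is a Borel subset of a Euclidean space, and $A$ is the action space. A task $M$ consists of an initial distribution and kernels $P_{M,t}(dc,ds'\mid s,a)$ for $t=0,\dots,T-1$. The dependence on $t$ allows resets between episodes. Costs lie in $[0,1/T]$, so the total cost $C$ lies in $[0,1]$. The prior $P$ is any distribution over tasks for which these objects are jointly measurable.

A policy is a Borel kernel from histories $h_t=(s_0,a_0,c_0,\dots,s_t)$ to actions. Its loss and regret are
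$$\mathcal L(\pi)=\mathbb E_{M\sim P}\,\mathbb E_{\pi;M}[C],\qquad \mathcal R(\pi)=\mathcal L(\pi)-\mathcal L^*,\qquad \mathcal L^*=\inf_\pi\mathcal L(\pi).$$

The following is our only assumption on the tasks.

**Assumption 1.** Either $A$ is finite, or $A=[0,1]^d$ and every kernel $P_{M,t}$ is weakly continuous in $(s,a)$.

No uniformity over tasks is required, and deterministic continuous dynamics are allowed.

### 3.2 Universal Consistency

A learner receives simulators for independent tasks $M_1,\dots,M_N\sim P$ and returns a policy $\hat\pi_N$. It is *universally consistent* if $\mathbb E\,\mathcal R(\hat\pi_N)\to0$ for every prior satisfying Assumption 1. Binary classification is a special case, so no rate of convergence can hold for all priors (Devroye 1982).

A hat on a functional, as in $\hat{\mathcal L}$, replaces the expectation over $P$ by the average over the training tasks. The symbol $\lesssim$ hides absolute constants.

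## 4 Problem Formulation

**Policies.** The agent emits each action as $r$ binary digits, one at a time, as in autoregressive action models (Metz et al. 2017). For finite $A$, fix a map from $\{0,1\}^r$ onto $A$. For $A=[0,1]^d$, take $r$ to be a multiple of $d$ and read the digits as binary expansions of the coordinates. Let $\mathcal L_r^*$ be the best loss achievable with these actions.

A trajectory contains $m=rT$ digits $b_1,\dots,b_m$. Let $x_l$ be the vector of all states, costs and digits that precede $b_l$. A policy is given by logit functions $\theta=(\theta_1,\dots,\theta_m)$:
$$p_l=\Pr(b_l=1\mid x_l)=\sigma(\theta_l(x_l)),\qquad \sigma(z)=1/(1+e^{-z}).$$
Each logit $\theta_l(w_l,x)$ has its own parameter $w_l$ in a separable Hilbert space.

**Assumption 2.** For all $l$ and $x$, we have $\theta_l(0,x)=0$, and the gradient $\nabla_w\theta_l(w,x)$ has norm at most one and is $\kappa$-Lipschitz in $w$.

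Write $\phi_l(x)=\nabla_w\theta_l(0,x)$. We use two models.

* **Kernel.** Here $\theta_l(w,x)=\langle w,\phi_l(x)\rangle$ and $\kappa=0$. Unless stated otherwise, $\phi_l$ is the feature map of the Gaussian kernel.
* **Network.** For $x\in\mathbb R^D$, put $\bar x=(1,\tanh x^{(1)},\dots,\tanh x^{(D)})/\sqrt{D+1}$. With independent standard Gaussian initial weights $v_1,\dots,v_n$, let
$$\theta_l(w,x)=\frac1{\sqrt{2n}}\sum_{i=1}^n\Big[\tanh\big((v_i+w_i)\cdot\bar x\big)-\tanh\big((v_i+w_{n+i})\cdot\bar x\big)\Big].$$
The Hessian in $w$ is block diagonal, so Assumption 2 holds with $\kappa=n^{-1/2}$.

**Algorithm.** Start from $w^0=0$. At each of $k$ updates, choose a training task uniformly and run the current policy on it once. Then, for every $l$, set
$$w_l\leftarrow w_l+\eta\,G_l\,\nabla_w\theta_l(w_l,x_l),\qquad G_l=C\,(p_l-b_l)-\lambda\,\rho(\theta_l(w_l,x_l)).\tag{1}$$
Return the policy $\hat\theta$ of an iterate chosen uniformly from $w^0,\dots,w^{k-1}$. We call $\tau=\eta k$ the *training time*.

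The first term of $G_l$ is REINFORCE (Williams 1992). In the second, $\lambda\in[0,1]$ and $\rho$ is the derivative of the regularizer with respect to the logit. As with the entropy bonus of Mnih et al. (2016), the regularizer acts at the visited histories and is not added to the return. Three choices are:

| Regularizer | As a function of $p$ | $\rho(z)$ |
|---|---|---|
| Entropy | $p\log p+(1-p)\log(1-p)$ | $z\,\sigma'(z)$ |
| $L_2$ | $p^2+(1-p)^2$ | $2(2\sigma(z)-1)\,\sigma'(z)$ |
| Log barrier | $-\frac12\log(p(1-p))$ | $\sigma(z)-\frac12$ |

### 4.1 Analysis of Entropy and $L_2$ Regularization

The first two choices fail before sampling becomes an issue. By the *mean flow* we mean the differential equation obtained from (1) by using expected updates and infinitesimal steps.

**Theorem 1.** Let $\rho$ be odd and Lipschitz, with $\rho(z)=O(|z|^{-\beta})$ for some $\beta>1$. Let $K$ be a $C^2$ positive semidefinite kernel on $\mathbb R$ with $K(x,x)\le1$, $K(-x,-y)=K(x,y)$ and $\partial_1\partial_2K(0,0)>0$. There are a single task, with one step and two actions, and a number $\lambda_0>0$ such that the following hold for every $\lambda\in[0,\lambda_0]$.

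1. The regret of the mean flow converges to a limit of at least $1/4$.
2. Along some schedule with $\eta\to0$, $\tau\to\infty$ and $\tau/N\to0$, algorithm (1) has $\liminf\mathbb E\,\mathcal R(\hat\theta)\ge1/4$.

The theorem applies to the Gaussian kernel, with entropy, $L_2$ or no regularization. Its proof is in Appendix A. In the construction, a majority of the states at every distance from the origin favor the action given by the sign of the state. Those closest to the origin keep increasing the slope of the logit. The minority states become saturated at the wrong action and never recover.

## 5 Barrier-Regularized MDPs

We now require that the regularizer does not fade so quickly. In what follows $\lambda>0$, unless stated otherwise.

**Assumption 3.** The function $\rho$ is odd and $C^2$, $|\rho|\le1$, and $(1+|z|)(|\rho'(z)|+|\rho''(z)|)$ is bounded. For some $c_0\in(0,1]$:

1. The function $g=\rho/\sigma'$ satisfies $g'\ge c_0$.
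2. $z\rho(z)\ge c_0$ for $|z|\ge1$.

The log barrier satisfies this assumption, with $g=\sinh$. Entropy has $g(z)=z$ and violates only the second condition.

Let $\nu_M$ be the law of the trajectory in task $M$ when all digits are fair coins, and let $\nu=\mathbb E_{M\sim P}\nu_M$. Under any policy, the trajectory has density
$$\prod_{l=1}^m 2\,p_l^{\,b_l}(1-p_l)^{1-b_l}\le 2^m\tag{2}$$
with respect to $\nu_M$. This density does not depend on $M$, so it is also the density of the mixture over tasks with respect to $\nu$. The conditional law of $x_{l+1}$ given $(x_l,b_l)$ under $\nu$ therefore serves for all policies, and we obtain an MDP whose states are the $x_l$. We write $\mathbb E_\theta$ for expectations in this MDP.

Let $Q_l^\theta(x,b)\in[0,1]$ be the expected total cost given $x_l=x$ and $b_l=b$. Set $q_l^\theta(x)=Q_l^\theta(x,0)-Q_l^\theta(x,1)$. Then
$$\mathbb E_\theta[G_l\mid x_l]=\sigma'(\theta_l)\,\big(q_l^\theta-\lambda g(\theta_l)\big).\tag{3}$$
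Since $q_l^\theta$ depends only on later logits, backward recursion defines a policy $\theta^\circ$ at which (3) vanishes:
$$\theta_l^\circ=g^{-1}(q_l^\circ/\lambda),\qquad |\theta_l^\circ|\le U_0:=g^{-1}(1/\lambda).$$
The superscript $\circ$ marks quantities of this policy. Its logits are bounded and measurable, but they need not be continuous or representable by the model.

Telescoping the value function of $\theta^\circ$ gives the performance difference identity
$$Q_l^\theta(x,b)-Q_l^\circ(x,b)=\mathbb E_\theta\Big[\sum_{j>l}(p_j^\circ-p_j)\,q_j^\circ\;\Big|\;x_l=x,\ b_l=b\Big].\tag{4}$$
With $l=0$ and no conditioning, the left side is $\mathcal L(\theta)-\mathcal L(\theta^\circ)$. The identity also holds for policies whose digit probabilities take the values $0$ and $1$.

**Lemma 1.** $\mathcal L(\theta^\circ)\le\mathcal L_r^*+2\lambda m$.

*Proof.* Suppose that $q^\circ\ge0$ at some $x_l$. Then $p^\circ\ge\frac12$ and $q^\circ p^\circ(1-p^\circ)=\lambda\rho(\theta^\circ)\le\lambda$. Hence $(p-p^\circ)q^\circ\le(1-p^\circ)q^\circ\le2\lambda$ for all $p\in[0,1]$. The case $q^\circ<0$ is symmetric. Apply (4) with $l=0$ to an arbitrary policy. ∎

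The next lemma is the one-point monotonicity inequality. We state it with a truncated regularization term, which will let us transfer it from the training tasks to the prior.

**Lemma 2.** There are $a>0$ and a function $\omega(z,z^\circ)\le\rho(z)(z-z^\circ)$, depending only on $\rho$ and $\lambda$, with the following properties. The function $\omega$ and its first two derivatives in $z$ are bounded on $\mathbb R\times[-U_0,U_0]$. For all $z\in\mathbb R$, $|z^\circ|\le U_0$ and $|q|\le1$, with $q^\circ=\lambda g(z^\circ)$,
$$q\,\sigma'(z)(z^\circ-z)+\lambda\,\omega(z,z^\circ)\ \ge\ a\,\big(\sigma(z)-\sigma(z^\circ)\big)^2-\frac{\sigma'(z)\,(q-q^\circ)^2}{2c_0\lambda}.\tag{5}$$

*Proof.* Choose $U\ge\max(1,2U_0)$ such that $2|z|e^{-|z|}\le c_0\lambda/4$ for $|z|\ge U$. Let $\chi$ be a nondecreasing $C^2$ function with $\chi(y)\le y$, equal to $y$ for $y\le2U$ and constant for $y\ge2U+1$. Put
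$$y=\rho(z)(z-z^\circ),\qquad\omega=\chi(y),\qquad a=c_0\lambda\,\sigma'(U).$$
We have $y\ge-U_0$, and Assumption 3 bounds the first two derivatives of $y$. This gives the boundedness claims.

If $|z|\le U$, then $\omega=y$, and the left side of (5) equals
$$\lambda\sigma'(z)\big(g(z^\circ)-g(z)\big)(z^\circ-z)+\sigma'(z)(q-q^\circ)(z^\circ-z).$$
By $g'\ge c_0$ and Young's inequality, this is at least
$$\frac{c_0\lambda}{2}\sigma'(z)(z^\circ-z)^2-\frac{\sigma'(z)(q-q^\circ)^2}{2c_0\lambda}.$$
Now use $\sigma'(z)\ge\sigma'(U)$ and $|z^\circ-z|\ge4|\sigma(z^\circ)-\sigma(z)|$.

If $|z|>U$, then $y\ge z\rho(z)/2\ge c_0/2$, so $\omega\ge c_0/2$. The first term of (5) is at least $-2|z|e^{-|z|}\ge-c_0\lambda/4$. The left side is therefore at least $c_0\lambda/4\ge a$. ∎

The last paragraph of the proof is the only place where we need the second condition of Assumption 3.

For each task, define
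$$\Gamma_{l,M}(\theta)=\mathbb E_{\theta;M}\big[C\,(p_l-b_l)(\theta_l^\circ-\theta_l)+\lambda\,\omega(\theta_l,\theta_l^\circ)\big],$$
with logits evaluated at $x_l$, and let $\Gamma_l=\mathbb E_{M\sim P}\Gamma_{l,M}$. Since $\omega(z,z^\circ)\le\rho(z)(z-z^\circ)$,
$$\Gamma_{l,M}(\theta)\le\mathbb E_{\theta;M}\big[G_l\,(\theta_l^\circ-\theta_l)\big].\tag{6}$$
The $m$ numbers $\Gamma_l(\theta)$ certify global near-optimality.

**Proposition 1.** There is a constant $\Lambda=\Lambda(\rho,\lambda)$ with the following property. If $\gamma\ge0$ and a random policy $\theta$ satisfies $\mathbb E\,\Gamma_l(\theta)\le\gamma$ for every $l$, then
$$\mathbb E\,\mathcal L(\theta)\le\mathcal L(\theta^\circ)+(\Lambda m)^m\sqrt\gamma .$$

*Proof.* First fix $\theta$, and put $\varepsilon_l=\mathbb E_\theta(p_l-p_l^\circ)^2$. Let $e_b=Q_l^\theta(x_l,b)-Q_l^\circ(x_l,b)$. Then
$$\sigma'(\theta_l)(q_l^\theta-q_l^\circ)^2=p_l(1-p_l)(e_0-e_1)^2=\operatorname{Var}(e_{b_l}\mid x_l).$$
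By (4), Jensen's inequality and Cauchy–Schwarz, the expectation of this quantity is at most $m\sum_{j>l}\varepsilon_j$.

Given $x_l$, the mean of $C(p_l-b_l)$ is $\sigma'(\theta_l)q_l^\theta$. Lemma 2 therefore gives
$$\Gamma_l(\theta)\ge a\,\varepsilon_l-\frac m{2c_0\lambda}\sum_{j>l}\varepsilon_j .$$
Take expectations over $\theta$ and set $S_l=\sum_{j\ge l}\mathbb E\varepsilon_j$. We obtain
$$S_l\le\frac\gamma a+\Big(1+\frac m{2c_0\lambda a}\Big)S_{l+1},\qquad\text{so}\qquad S_1\le\frac{m\gamma}a\Big(1+\frac m{2c_0\lambda a}\Big)^{m-1}.$$
Finally, (4) with $l=0$ gives $\mathbb E\mathcal L(\theta)-\mathcal L(\theta^\circ)\le\sqrt{mS_1}$. ∎

## 6 Implicit Regularization based on the Fundamental Inequality for Gradient Descent

We next show that training makes the empirical certificates small while keeping the weights small. Define the approximation error
$$\mathcal A(\tau)=\max_l\ \inf_u\Big\{\frac{\|u\|^2}\tau+2^m\,\mathbb E_\nu\big|\langle u,\phi_l(x_l)\rangle-\theta_l^\circ(x_l)\big|\Big\}.$$
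It involves one fixed policy and one fixed measure, and does not depend on the training path. For the network, we condition on the initial weights until Corollary 1.

**Lemma 3.** Let $\eta\le1$ and $\kappa\tau\le1$.

1. $\mathbb E\|w_l^j\|^2\le40\tau$ for all $l$ and $j\le k$. This needs only $|\rho|\le1$ and $z\rho(z)\ge0$, and allows $\lambda=0$.
2. Under Assumption 3, $\mathbb E\,\hat\Gamma_l(\hat\theta)\lesssim\mathcal A(\tau)+\eta+\kappa\tau$ for all $l$.

*Proof.* Fix $l$ and drop it from the notation. Since $|G|\le2$ and $\|\nabla\theta\|\le1$, expanding the square gives, for any $u$,
$$2\eta\,G\,\langle\nabla\theta(w^j,x),u-w^j\rangle\le\|w^j-u\|^2-\|w^{j+1}-u\|^2+4\eta^2.\tag{7}$$
Assumption 2 gives
$$\big|\langle\nabla\theta(w,x),u-w\rangle-\langle u,\phi(x)\rangle+\theta(w,x)\big|\le\kappa\|w\|\|u\|+\tfrac\kappa2\|w\|^2.\tag{8}$$

For the first claim, take $u=0$:
$$\|w^{j+1}\|^2\le(1+2\eta\kappa)\|w^j\|^2+2\eta\,G\,\theta(w^j,x)+4\eta^2 .$$
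Apply (3) within the chosen task. Since $z\rho(z)\ge0$, the conditional mean of $G\theta$ is at most $\sup_z|z|\sigma'(z)\le\frac14$. Hence
$$\mathbb E\|w^{j+1}\|^2\le(1+2\eta\kappa)\,\mathbb E\|w^j\|^2+5\eta,$$
and $\mathbb E\|w^j\|^2\le5e^2\tau\le40\tau$.

For the second claim, sum (7) over $j$ and divide by $2\tau$. Using (8), the first claim and $\kappa\le1/\tau$, we get
$$\frac1k\sum_{j<k}\mathbb E\Big[G\,\big(\langle u,\phi(x)\rangle-\theta(w^j,x)\big)\Big]\lesssim\frac{\|u\|^2}\tau+\eta+\kappa\tau .$$
Given the training tasks and $w^j$, the next trajectory has density at most $2^m$ with respect to $\frac1N\sum_i\nu_{M_i}$. This measure has expectation $\nu$. Replacing $\langle u,\phi(x)\rangle$ by $\theta^\circ(x)$ thus costs at most $2^{m+1}\mathbb E_\nu|\langle u,\phi\rangle-\theta^\circ|$. Apply (6) and take the infimum over $u$. ∎

Small weights imply generalization. Call a family of functionals $f_M(\theta)$ *$B$-regular* if it has the following form. For some $l$, it is the expectation of $\psi(\theta_l(x_l),\text{trajectory})$ in task $M$, when digit $l$ is a fair coin and all other digits follow $\theta$. The function $\psi$ and its first two derivatives in the first argument are bounded by $B$. Let $f=\mathbb E_{M\sim P}f_M$, and put
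$$\Xi=\Big(\frac{m^2\tau}N\Big)^{1/3}+m\kappa\tau .$$

**Lemma 4.** Let $f_M$ be $B$-regular and $\tau\ge1$. Let $w$ depend arbitrarily on the training tasks, with $\mathbb E\|w_l\|^2\le40\tau$ for all $l$. Then its policy $\theta$ satisfies $\mathbb E|f(\theta)-\hat f(\theta)|\lesssim B\,\Xi$.

The proof is in Appendix B.

## 7 Consistency for Regularized Bayesian RL

We can now state the finite-sample guarantee.

**Theorem 2.** Let Assumption 2 hold, and let $\eta\le1$, $\tau\ge1$ and $\kappa\tau\le1$. For every prior:

1. If $|\rho|\le1$ and $z\rho(z)\ge0$, then for every $\lambda\in[0,1]$,
$$\mathbb E\,\big|\mathcal L(\hat\theta)-\hat{\mathcal L}(\hat\theta)\big|\lesssim\Xi .$$
2. Under Assumption 3 and with $\lambda\in(0,1]$, there is $\Lambda=\Lambda(\rho,\lambda)$ such that
$$\mathbb E\,\mathcal R(\hat\theta)\le(\mathcal L_r^*-\mathcal L^*)+2\lambda m+(\Lambda m)^m\sqrt{\mathcal A(\tau)+\eta+\Xi}.$$

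If every update uses a fresh task from $P$, the second claim holds with $\kappa\tau$ in place of $\Xi$.

*Proof.* The loss is $2$-regular, with $\psi=2C\,\sigma(z)^{b_l}(1-\sigma(z))^{1-b_l}$. Lemmas 3 and 4 give the first claim.

The functional $\Gamma_{l,M}$ is $B$-regular for some $B=B(\rho,\lambda)$, with
$$\psi=2C(1-2b_l)\,\sigma'(z)\,\big(\theta_l^\circ(x_l)-z\big)+\lambda\,\omega\big(z,\theta_l^\circ(x_l)\big).$$
Lemmas 3 and 4 therefore give $\mathbb E\,\Gamma_l(\hat\theta)\lesssim\mathcal A(\tau)+\eta+(1+B)\Xi$. Apply Proposition 1 and Lemma 1, enlarging $\Lambda$.

With fresh tasks, the proof of Lemma 3 bounds $\mathbb E\,\Gamma_l(\hat\theta)$ directly, so Lemma 4 is not needed. ∎

Only two terms of the bound depend on the prior, and both vanish for every prior. The proof is in Appendix C.

**Lemma 5.** Under Assumption 1, $\mathcal L_r^*\to\mathcal L^*$ as $r\to\infty$. For fixed $r$ and $\lambda$, $\mathbb E\,\mathcal A(\tau)\to0$ as $\tau\to\infty$ for the Gaussian kernel, and as $\tau,n\to\infty$ for the network.

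Theorem 2, Lemma 5 and Jensen's inequality give our main conclusion.

**Corollary 1.** Let Assumptions 1 and 3 hold, and fix $r$ and $\lambda\in(0,1]$. Use the Gaussian kernel, or the network with $\tau/\sqrt n\to0$. If $\eta\to0$, $\tau\to\infty$ and $\tau/N\to0$, then for every prior
$$\limsup_{N\to\infty}\mathbb E\,\mathcal R(\hat\theta)\le(\mathcal L_r^*-\mathcal L^*)+2\lambda rT .$$
For finite $A$, the first term is zero.

**Corollary 2 (universal consistency).** Split the tasks into two halves. On the first half, train $N$ candidates with a schedule as in Corollary 1. Candidate $i$ uses $\lambda=i^{-2}$ and $r=di$, or a fixed $r$ if $A$ is finite. Run each candidate once on each task of the second half, and return the one with the least average cost. This learner is universally consistent.

*Proof.* Hoeffding's inequality and a union bound give
$$\mathbb E\,\mathcal R(\hat\pi_N)\le\min_{i\le N}\mathbb E\,\mathcal R(\hat\theta^{(i)})+O\big(\sqrt{\log N/N}\big).$$
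For fixed $i$, let $N\to\infty$ and apply Corollary 1. Then let $i\to\infty$, so that $\lambda r\to0$, and apply Lemma 5. ∎

For instance, $k=N$, $\eta=N^{-1/2}$ and $n=N^2$ give a learner that uses polynomially many arithmetic operations and simulator calls. Arbitrarily many passes over the tasks are allowed, provided that $\eta$ is reduced accordingly.

**Example 1.** Consider deterministic continuous control with unknown dynamics and costs, drawn from any distribution. Distinct tasks can have mutually singular trajectory laws, so the likelihood ratio bound of Tamar et al. (2022) is infinite. The prior may be infinite-dimensional, so it need not have the density required by Rimon et al. (2022). Corollary 2 applies. It also applies to the continuous-cost bandit that Tamar et al. use to illustrate overfitting.

**Example 2.** Let $\rho_\beta(z)=z(1+z^2)^{-(1+\beta)/2}$ with $\beta\ge0$, so that $\rho_\beta(z)\sim z^{-\beta}$ as $z\to\infty$. For $\beta\le1$, Assumption 3 holds. Indeed, for $z>0$,
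$$(\log g)'(z)\ge\frac{1-z^2}{z(1+z^2)}+\tanh\frac z2>0,$$
while $g'(0)=4$ and $g'(z)\to\infty$. The remaining conditions are immediate. For $\beta>1$, Theorem 1 applies. With the Gaussian kernel, the conclusion of Corollary 1 therefore holds if and only if $\beta\le1$, that is, if and only if the regularizer $\int\rho_\beta$ is unbounded.

**Remark 1.** With fresh tasks, the policy may also contain an arbitrary trained representation. Take $\theta_l=\langle w_l,(\phi_l,\zeta_l^j)\rangle/\sqrt2$, where $\phi_l$ is the kernel feature map and $\zeta_l^j$ is any feature map of norm at most one, chosen before update $j$. It can be a recurrent network or a transformer trained by any rule. With the comparator $(\sqrt2u,0)$, inequality (7) holds and the left side of (8) is zero. The fresh-task bound of Theorem 2 follows with $\kappa=0$.

The next proposition shows that the stopping scale is sharp for the generalization gap, and that continuous actions require some regularity. The proof is in Appendix D.

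**Proposition 2.**

1. Use the Gaussian kernel and Assumption 3. If $\eta\to0$ and $\tau/N\to\infty$, there are priors $P_N$ for which $\liminf\mathbb E[\mathcal L(\hat\theta)-\hat{\mathcal L}(\hat\theta)]\ge\frac12-2\lambda$.
2. Let $A=[0,1]$ and drop the continuity requirement in Assumption 1. For every measurable learner, there is a prior on which its expected regret is $1$ for all $N$.

## 8 Discussion

The two kinds of regularization have separate roles. The barrier ensures that optimization reaches a near-optimal policy. Early stopping ensures that what was learned on the training tasks carries over to the prior. Several questions remain.

**Other parametrizations:** We use binary digits with separate weights. The proof does not cover a flat softmax over three or more actions, or an output layer shared by all time steps.

**Rates:** The generalization gap in Theorem 2 is polynomial in the horizon, but the regret bound is exponential in it. Structural conditions under which Proposition 1 has a polynomial constant would be valuable.

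**Stability and the last iterate:** We recover the condition $\eta k=o(N)$ that Hardt et al. (2016) obtain for convex losses, with a weaker exponent in the bound. We do so by controlling the weights. We have not shown that the iterates are uniformly stable, or that the last iterate is consistent.

## Appendix A: Failure of Entropy and $L_2$ Regularization

We prove Theorem 1. Choose $\alpha\in(0,1]$ and $c_1$ such that $|\rho(z)|\le c_1(1+|z|)^{-1-2\alpha}$. Let $\delta=1/200$. After rescaling the state, we may assume that $\partial_1\partial_2K\in[(1-\delta)K_0,(1+\delta)K_0]$ on $[-1,1]^2$, for some $K_0>0$.

**The task.** The state $x$ is symmetric about zero, and $|x|$ has law $\mu(dy)=\alpha y^{\alpha-1}dy$ on $(0,1]$. Put $s=0.95$ and
$$E=\bigcup_{j\ge0}(s^{4j+1},s^{4j}].$$
The sets $E,sE,s^2E,s^3E$ partition $(0,1]$, and $\mu(s^iE)=s^{i\alpha}\mu(E)$. Hence $\mu(E)\ge\frac14$.

Let $q=-1$ on $E$ and $q=1$ on $(0,1]\setminus E$, and extend $q$ to an odd function. Action $1$ is correct where $q=1$, and action $0$ is correct where $q=-1$. The correct action costs $0$ and the other costs $1$, so $\mathcal L^*=0$.

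**The flow.** The mean flow is
$$\partial_t\theta(y)=\mathbb E_x[F(x)K(x,y)],\qquad F=q\,\sigma'(\theta)-\lambda\rho(\theta),\qquad\theta|_{t=0}=0 .$$
Its vector field is bounded, Lipschitz, and maps odd functions to odd functions. The solution therefore exists for all time and is odd. For $x,y>0$, the symmetry of $K$ gives
$$\tfrac12\big(K(x,y)-K(-x,y)\big)=xy\,\bar K(x,y),$$
where $\bar K(x,y)$ is the average of $\partial_1\partial_2K$ over $[-x,x]\times[-y,y]$. Thus, for $y\in(0,1]$,
$$\partial_t\,\frac{\theta(y)}y=\int xF(x)\,\bar K(x,y)\,\mu(dx).\tag{9}$$
Define the continuous functions of time
$$W_+=\int_{(0,1]\setminus E}x\,\sigma'(\theta)\,d\mu,\qquad W_-=\int_Ex\,\sigma'(\theta)\,d\mu,\qquad W_0=\lambda\int x\,|\rho(\theta)|\,d\mu .$$
We claim that, for small $\lambda$ and at all times,
$$W_-+W_0<W_+/2.\tag{10}$$

Suppose that (10) holds on $[0,t)$, where $t\ge0$. On that interval, $D=\int xF\,d\mu$ is at least $W_+/2$, and $\int x|F|\,d\mu\le3W_+/2\le3D$. Let $v=K_0\int_0^tD$. By (9), at time $t$,
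$$(1-3\delta)\,vy\le\theta(y)\le(1+3\delta)\,vy\qquad\text{for }0<y\le1.\tag{11}$$
Since $(1+3\delta)s\le1-3\delta$, we have $0\le\theta(s^iy)\le\theta(y)$ for $i=1,2,3$. The function $\sigma'$ decreases on $[0,\infty)$, so a change of variables gives
$$W_+\ge\sum_{i=1}^3s^{i(1+\alpha)}\,W_-\ge(s^2+s^4+s^6)\,W_-\ge2.4\,W_- .$$
Again by (11), for positive constants $c_2,c_3$ depending only on $\alpha$ and $c_1$,
$$W_++W_-\ge\sigma'(2)\int_0^{1/(1+v)}\alpha y^\alpha\,dy=c_2(1+v)^{-1-\alpha},$$
$$W_0\le\lambda c_1\int_0^1\alpha y^\alpha(1+vy/2)^{-1-2\alpha}\,dy\le\lambda c_3(1+v)^{-1-\alpha}.$$
The last step uses $\int_0^\infty z^\alpha(1+z/2)^{-1-2\alpha}dz<\infty$. Hence there is $\lambda_0>0$, independent of $t$, such that $W_0\le W_+/20$ whenever $\lambda\le\lambda_0$. Since $1/2.4+1/20<1/2$, inequality (10) holds at time $t$. By continuity, it never fails.

It follows that $v'=K_0D$ is at least a positive multiple of $(1+v)^{-1-\alpha}$, so $v\to\infty$. By (11), the policy converges to action $1$ at every positive state and to action $0$ at every negative state. Its regret converges to $\mu(E)\ge\frac14$, which proves the first claim.

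**The algorithm.** Take the prior to be the point mass at this task. Then (1) is the Euler scheme of the flow, with bounded martingale noise. By Gronwall's inequality, $\mathbb E\|w^j-w(j\eta)\|\to0$ as $\eta\to0$, uniformly on every bounded time interval. The loss is Lipschitz in $w$. Taking $\eta=1/N$ and letting $\tau\to\infty$ slowly enough proves the second claim. ∎

## Appendix B: Generalization from Small Weights

We prove Lemma 4. If the digit probabilities of two policies differ everywhere by at most $\delta_1,\dots,\delta_m$, a step-by-step coupling shows that their trajectory laws are within $\sum_j\delta_j$ in total variation.

**Reduction to linear logits.** By the coupling bound, changing each logit $\theta_j$ uniformly by at most $\delta_j$ changes $f_M$ by at most $B\sum_j\delta_j$. We have $|\theta_j(w_j,x)-\langle w_j,\phi_j(x)\rangle|\le\kappa\|w_j\|^2/2$. Replacing the logits by their linearizations therefore costs $O(Bm\kappa\tau)$ in expectation.

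We may also assume that the parameters are finite-dimensional. Projecting $w_j$ onto an initial segment of an orthonormal basis does not increase its norm. As the segment grows, the logits converge pointwise, so $f$ and $\hat f$ converge by (2) and dominated convergence. We now write $f_M(w)$ for the functional of the linear logits.

**Smoothing.** Let $\xi=(\xi_1,\dots,\xi_m)$ be standard Gaussian and let $s>0$. By (2),
$$f_M(w)=\mathbb E_{\nu_M}\Big[\psi\prod_{j\ne l}2\,p_j^{\,b_j}(1-p_j)^{1-b_j}\Big].$$
For a fixed trajectory, the factors depend on different blocks of $w$. Thus $\mathbb E_\xi f_M(w+s\xi)$ is obtained by replacing $\psi$ and each $p_j$ by their Gaussian averages. By Taylor's theorem and $\|\phi_j\|\le1$, these change by at most $Bs^2/2$ and $s^2/8$, respectively. The coupling bound gives
$$\big|\mathbb E_\xi f_M(w+s\xi)-f_M(w)\big|\le Bms^2.\tag{12}$$

**Change of measure.** Put $\Delta=f-\hat f$. For fixed $v$ and $t>0$, Hoeffding's lemma gives $\mathbb E\,e^{t|\Delta(v)|}\le2e^{t^2B^2/(2N)}$. The relative entropy of $\mathcal N(w,s^2I)$ from $\mathcal N(0,s^2I)$ is $\|w\|^2/(2s^2)$. The Donsker–Varadhan inequality therefore gives, for all $w$ simultaneously,
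$$t\,\mathbb E_\xi|\Delta(w+s\xi)|\le\frac{\|w\|^2}{2s^2}+\log\mathbb E_\xi\,e^{t|\Delta(s\xi)|}.$$
Take expectations and use Jensen's inequality, (12) and $\mathbb E\|w\|^2\le40m\tau$. Optimizing over $t$ yields
$$\mathbb E|\Delta(w)|\le2Bms^2+B\sqrt{\frac{40m\tau/s^2+2\log2}N}.$$
Choose $s^2=(\tau/(mN))^{1/3}$. Since $\tau\ge1$, both terms are $O\big(B(m^2\tau/N)^{1/3}\big)$. ∎

## Appendix C: Approximation

We prove Lemma 5.

**Actions.** For finite $A$ there is nothing to prove, so let $A=[0,1]^d$. Related quantization results for MDPs are in Saldi, Linder and Yüksel (2018). Here the posterior need not depend continuously on the history, so we argue task by task.

Take any policy. By fixing its random seed, we obtain a deterministic Borel policy $a_t=f_t(h_t)$ whose loss is no larger.

Suppose that $f_{t+1},\dots,f_{T-1}$ are continuous. By backward induction and weak continuity of the kernels, the expected total cost in each task given $(h_t,a_t)$ is a bounded continuous function. The joint law of $(M,h_t)$ does not depend on $f_t$. Dominated convergence therefore gives the following fact: if a sequence of rules converges to $f_t$ almost surely under the law of $h_t$, then the corresponding losses converge.

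Continuous bounded functions are dense in $L^1$ of that law. After clipping to the cube and passing to a subsequence, we obtain continuous rules converging to $f_t$ almost surely. Applying this for $t=T-1,\dots,0$ makes all the rules continuous, at an arbitrarily small total cost.

Now proceed through $t=0,\dots,T-1$, rounding $f_t$ to a sufficiently fine dyadic grid. At each stage the later rules are still continuous, so the same fact applies. The grids are nested, so the resulting policy is available for all large $r$. Hence $\mathcal L_r^*\to\mathcal L^*$.

**The kernel.** Let $\nu_l$ be the law of $x_l$ under $\nu$. Suppose that a bounded function $f$ is orthogonal, under $\nu_l$, to all translates of the Gaussian. Then the convolution of the signed measure $f\,d\nu_l$ with the Gaussian vanishes. Taking Fourier transforms gives $f=0$ almost everywhere.

By the Hahn–Banach theorem, the functions $\langle u,\phi_l\rangle$ are dense in $L^1(\nu_l)$. Choose $u$ to approximate $\theta_l^\circ$, and then let $\tau\to\infty$. This gives $\mathcal A(\tau)\to0$.

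**The network.** For bounded measurable $\varphi$, let
$$F_\varphi(x)=\mathbb E_v[\varphi(v)\tanh'(v\cdot\bar x)],$$
with $v$ standard Gaussian. Suppose that a bounded $f$ is orthogonal to every $F_\varphi$. Then $\int f(x)\tanh'(v\cdot\bar x)\,d\nu_l=0$ for almost every $v$, and by continuity for every $v$.

Leshno et al. (1993) show that, for a continuous activation that is not a polynomial, its compositions with affine functions span a dense subspace of the continuous functions on any compact set. Since $x\mapsto\bar x$ is a Borel injection, it follows that $f=0$ almost everywhere. The functions $F_\varphi$ are therefore dense in $L^1(\nu_l)$.

Fix $\varphi$ with $F_\varphi$ close to $\theta_l^\circ$. Let $e_0$ be the first coordinate vector, and set $u_i=\varphi(v_i)\sqrt{2(D+1)/n}\;e_0$ and $u_{n+i}=0$ for $i\le n$. Then
$$\|u\|^2\le2(D+1)\|\varphi\|_\infty^2,\qquad\langle u,\phi_l(x)\rangle=\frac1n\sum_{i=1}^n\varphi(v_i)\tanh'(v_i\cdot\bar x).$$
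The expected $L^1(\nu_l)$ distance between this average and $F_\varphi$ is at most $\|\varphi\|_\infty/\sqrt n$. Hence $\mathbb E\,\mathcal A(\tau)\to0$ as $\tau,n\to\infty$. ∎

## Appendix D: Lower Bounds

We prove Proposition 2. Both constructions have $T=1$.

**Late stopping.** A task is a pair $(x,y)$, where the initial state $x$ is uniform on $[0,R_N]$ and $y$ is an independent fair bit. The action $b\in\{0,1\}$ costs $\mathbf 1\{b\ne y\}$. Every policy has loss $\frac12$.

Choose $R_N$ so large that, with probability at least $1-1/N$, the Gaussian Gram matrix of the training states has smallest eigenvalue at least $\frac12$. Condition on such a sample. Algorithm (1) is then the fresh-task algorithm for the empirical prior.

For that prior, the optimal loss is $0$ and the target logits are $\pm U_0$. They are interpolated by some $u$ with $\|u\|^2\le2NU_0^2$. The fresh-task case of Theorem 2 gives
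$$\mathbb E\,\hat{\mathcal L}(\hat\theta)\le2\lambda+\Lambda\sqrt{2NU_0^2/\tau+\eta}+1/N\longrightarrow2\lambda .$$

**Discontinuous costs.** For a Borel function $f:[0,1]\to[0,1]$, define the prior $P_f$ as follows. A task is a pair $(x,f(x))$, where the initial state $x$ is uniform on $[0,1]$. The action $a$ costs $\mathbf 1\{a\ne f(x)\}$. Then $\mathcal L^*=0$.

Let $f$ be a Brownian path reduced modulo $1$, and give the learner the full descriptions of its training tasks. Conditionally on these and on the test state $x$, the value $f(x)$ almost surely has an atomless law. The learner's action therefore equals $f(x)$ with probability zero.

By Fubini's theorem, for each $N$ the expected regret under $P_f$ is $1$ for almost every $f$. A countable intersection over $N$ gives a single $f$ for which this holds at every sample size. ∎
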